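\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Rey}{\mathrm{Re}}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Tc}{\mathcal T}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\title{Failure of homogenization for optimal control of a Navier--Stokes--Cahn--Hilliard system at fixed Reynolds number}
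\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a tracking problem with distributed $L^2$ control for the Navier--Stokes--Cahn--Hilliard system in a bounded three-dimensional $C^{2,1}$ domain, perforated with period $\e$ by free-slip obstacles of size $\e^\alpha$, $\alpha>3$. Chakrabortty, Dutta and Mahato proved that the optimal values converge to the homogenized one when the Reynolds number tends to zero with $\e$. We show by two examples that this is false at every fixed positive Reynolds number. In the first, the fluid starts from rest and all data are independent of $\e$; they include a background force in $L^1_tL^2_x$ that is singular at one point of space--time. The optimal values then have no limit. In the second there is no background force, and the initial velocities depend on $\e$ and converge in $L^p$ for all $p<3$. For a dense set of limit velocities and suitable targets, the homogenized optimal value is zero while the microscopic values stay away from zero. This example also shows that the value function of the unperforated problem can be discontinuous in the energy space. The first example uses the unstable vortex ring of Albritton, Bru\'e and Colombo. The second uses the unstable self-similar solution of Hou, Wang and Yang, whose construction is computer-assisted.
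\end{abstract}

\section{Introduction}

Optimal control problems (OCPs) for three-dimensional viscous flows are posed over control--state pairs, because a control need not determine its state. This paper asks whether such a problem is stable when the domain is perforated by obstacles too small to appear in the limit equation. For a Navier--Stokes--Cahn--Hilliard (NSCH) system, Chakrabortty, Dutta and Mahato \cite{CDM} proved that it is, provided that the Reynolds number tends to zero with the period. Their assumption makes the limit system uniquely solvable, and uniqueness yields the recovery sequences. One might expect the assumption to be technical: the control acts on the whole fluid, and could steer the microscopic flow towards whichever limit solution is wanted. We prove that the assumption cannot be dropped.

\smallskip
\textbf{The state system.}
Let $\Omega_\e$ be obtained from a bounded domain $\Omega\subset\R^3$ by removing an $\e$-periodic array of obstacles of size $\e^\alpha$, $\alpha>3$. On $X=\Omega_\e$, and on $X=\Omega$ for the limit problem, we consider
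\begin{equation}\label{NSCH}
\left\{\begin{aligned}
&\partial_tu+\Rey\,u\cdot\nabla u-\dv(2\nu Du)+\nabla p+\lambda\phi\nabla\mu=\theta+g,\qquad \dv u=0,\\
&\partial_t\phi+u\cdot\nabla\phi-\Delta\mu+G(\phi)=0,\qquad \mu=-\Delta\phi+F'(\phi).
\end{aligned}\right.
\end{equation}
The velocity vanishes on $\partial\Omega$ and slips freely along the obstacles, and $\phi,\mu$ have zero normal derivative on $\partial X$. The control is $\theta$, and $g$ is a prescribed background force. For $g=0$ this is the system of \cite{CDM}, except that $\Rey>0$ is now fixed.

\smallskip
\textbf{The control problem.}
The cost is
\begin{equation}\label{cost}
J_X(\theta,u,\phi)=\frac12\|u-u_d\|_{L^2(0,T;L^2(X))}^2+\frac12\|\phi-\phi_d\|_{L^2(0,T;H^1(X))}^2+\frac\beta2\|\theta\|_{L^2(0,T;L^2(X))}^2 .
\end{equation}
It is minimized over all controls and all associated weak solutions that satisfy the energy inequality. We write $m_\e$ and $m$ for the optimal values on $\Omega_\e$ and $\Omega$.

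\smallskip
\textbf{Main results.}
The following hold for every $\Rey,\beta,T>0$, every $C^{2,1}$ domain, every Lipschitz obstacle shape and every initial order parameter in $H^1$.
\begin{enumerate}[label=(\alph*)]
\item For a fluid initially at rest, a suitable force $g\in L^1(0,T;L^2)$ and suitable targets, all independent of $\e$,
\[
0=m=\liminf_{\e\to0}m_\e<\limsup_{\e\to0}m_\e .
\]
Hence no effective control problem of any kind describes the limit (Theorem~\ref{thmA}).
\item For $g=0$, suitable smooth initial velocities converging in $L^2$, and suitable targets, $m=0<\liminf m_\e$. The costs do not $\Gamma$-converge to the cost on $\Omega$ along any subsequence. The limit velocities for which this happens are dense in the energy space (Theorem~\ref{thmB}).
\item At the same velocities, and for the same targets, the value function on $\Omega$ is discontinuous in $L^2$ (Theorem~\ref{thmC}).
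\end{enumerate}
Result (a) relies on \cite{ABC}. Results (b) and (c) rely on the computer-assisted theorem of \cite{HWY}.

Non-uniqueness alone does not explain these results, since an unstable flow is usually easy to steer. What matters is the rate at which two solutions separate. The core of a self-similar flow has $L^2$ norm of order $t^{1/4}$, and an unstable mode grows like $t^{1/4+s}$ with $s>0$. A control bounded in $L^2$, together with the capillary force, supplies only $O(t^{3/8})$ during $(0,t)$. If $s<1/8$, the mode is therefore too large near $t=0$ to be created by any such control. We prove this for all weak solutions, uniformly in the perforation (Proposition~\ref{conf}). We then find flows with $s<1/8$ that coexist with a second solution. In (a), for a sequence of periods, a single obstacle covers the point from which the second solution emerges, and the control cannot restore that solution.

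\smallskip
The $\Gamma$-convergence of OCPs posed over pairs goes back to Buttazzo and Dal Maso \cite{BD}; see also \cite{KL}. Denkowski and Mortola \cite{DM} obtain recovery sequences for multivalued state equations under a Lipschitz condition. For control problems in fluid mechanics we refer to \cite{AT}. Homogenization with slip conditions is studied in \cite{Al}, and the limit of one shrinking obstacle in \cite{IK}. The NSCH system with small and critical holes is homogenized in \cite{LPW,PW}. Results of this kind show that limits of microscopic solutions solve the limit equation. Our examples concern the converse inclusion. We know of no earlier example in which the optimal values fail to converge in this setting.

The link between unstable self-similar solutions and non-uniqueness is due to Jia and \v Sver\'ak \cite{JS14,JS15}. Their program was carried out with a force in \cite{ABC,ABCglue} and without one in \cite{HWY}; a different, analytic construction is given in \cite{HQSZ}. The observation that a weak instability still permits a perturbation theory for subcritical errors is in \cite{JS15}. Proposition~\ref{conf} is a counterpart in the energy class and in varying domains, proved by a different method. Section~\ref{secexact} adapts the localization arguments of \cite{JS15,ABCglue,HWY}. For the forced planar Euler equations, the dependence of selection on the size and topology of a perturbation is studied in \cite{ACM}.

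\smallskip
Sections~\ref{secnot} and~\ref{secset} fix the notation and the setting, and Section~\ref{secmain} states the theorems. Section~\ref{secpre} collects a priori estimates. The reference flows are constructed in Section~\ref{secflows}, the confinement estimate is proved in Section~\ref{secconf}, and Section~\ref{secexact} produces unforced solutions on $\Omega$. The theorems are proved in Section~\ref{secproofs}.

\section{Notation and function spaces}\label{secnot}

We write $Du=\frac12(\nabla u+\nabla u^\top)$. The spatial $L^q$ norm is $\|\cdot\|_q$, with $\|\cdot\|=\|\cdot\|_2$, and $(\cdot,\cdot)$ is the $L^2$ product. We abbreviate $L^r(0,T;L^q)$ to $L^rL^q$, and similarly for other spaces. Functions on $\Omega_\e$ or $\Omega$ are extended by zero when they are compared on a larger set. The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of $\e$, of time and of the point. For $X\in\{\Omega,\Omega_\e\}$ let
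\[
V(X)=\{z\in H^1(X)^3:\ \dv z=0,\ z=0\text{ on }\partial\Omega,\ z\cdot n=0\text{ on }\partial X\setminus\partial\Omega\},
\]
and let $H(X)$ be its closure in $L^2$. The solenoidal fields in $L^2(\R^3)^3$ form the space $L^2_\sigma$, which is complexified in spectral arguments, and $\mathbb P$ is the Leray projection.

Each example has a distinguished point $x_0\in\Omega$, which we take as the origin when rescaling. Balls $B_\rho$ are centered at $x_0$, and
\[
d(x,t)=|x-x_0|+\sqrt t .
\]
We shall often use $\int_\Omega d^{-2}\,dx\lesssim1$ and $\int_{\R^3}d^{-4}\,dx\lesssim t^{-1/2}$.

\section{Problem setting}\label{secset}

\subsection{Domain description}
The domain $\Omega$ is bounded and of class $C^{2,1}$. The reference obstacle $\Oc$ is a bounded Lipschitz domain with connected exterior, and $B(0,r_\Oc)\subset\Oc\Subset B(0,R_\Oc)$. Fix $y_0\in(0,1)^3$ and $\alpha>3$, and put $a=\e^\alpha$. For each $\kappa\in\mathbb Z^3$ with $\e(\kappa+[0,1]^3)\subset\Omega$ set
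\[
x_\kappa=\e(\kappa+y_0),\qquad B^\kappa=B(x_\kappa,2R_\Oc a),
\]
and let $\Omega_\e=\Omega\setminus\bigcup_\kappa(x_\kappa+a\overline\Oc)$. We take $\e$ so small that each $B^\kappa$ is compactly contained in its cell.

\subsection{Model assumptions}
The constants $\Rey,\nu,\lambda,\beta,T$ are positive and fixed. As in \cite{CDM}, $F(r)=\frac14(r^2-1)^2$, and $G\in C^1(\R)$ satisfies $G(0)=0$ and $0<c_1\le G'\le c_2$. The initial order parameter is the restriction of a fixed, arbitrary $\phi_0\in H^1(\Omega)$. The background force lies in $L^2L^{6/5}$, and the targets are $u_d\in L^2L^2$ and $\phi_d\in L^2H^1$. These three functions are defined on $\Omega$ and do not depend on $\e$.

Writing $u(x,t)=(\nu/\Rey)\,u'(x,\nu t)$ normalizes the viscosity and the Reynolds number. Its only other effect is to change positive constants in front of the remaining terms of \eqref{NSCH} and \eqref{cost}. No argument below depends on these constants, so from now on formulas are written for $\Rey=\nu=\lambda=1$.

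\subsection{Weak formulation}
Let $\mathcal H(\phi)=\int_X\frac12|\nabla\phi|^2+F(\phi)$. We use the notion of solution of \cite[Definition 3.1]{CDM}.

\begin{definition}
A weak solution on $X$ with control $\theta\in L^2L^2$ and initial velocity in $H(X)$ is a triple
\[
u\in C_w([0,T];H(X))\cap L^2V(X)\cap W^{1,4/3}V(X)',\quad
\phi\in L^\infty H^1\cap H^1(H^1)',\quad \mu\in L^2H^1,
\]
that attains the initial data and has the following properties. For a.e.\ $t$, all $\psi\in V(X)$ and all $\zeta\in H^1(X)$,
\begin{gather}
\langle\partial_tu,\psi\rangle-(u\otimes u,\nabla\psi)+2(Du,D\psi)=(f+g,\psi),\qquad f:=\theta-\phi\nabla\mu,\label{mom}\\
\langle\partial_t\phi,\zeta\rangle+(\nabla\mu-\phi u,\nabla\zeta)+(G(\phi),\zeta)=0,\qquad
(\mu,\zeta)=(\nabla\phi,\nabla\zeta)+(F'(\phi),\zeta).\label{CH}
\end{gather}
Moreover, $\mathcal E=\frac12\|u\|^2+\mathcal H(\phi)$ satisfies, for a.e.\ $t$,
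\begin{equation}\label{energy}
\mathcal E(t)+\int_0^t2\|Du\|^2+\|\nabla\mu\|^2+(G(\phi),\mu)\le\mathcal E(0)+\int_0^t(\theta+g,u).
\end{equation}
A control together with such a solution is an \emph{admissible pair}.
\end{definition}

Weak solutions exist by the Galerkin method; see \cite[Remark 3.2]{CDM}.

\section{The control problems and main results}\label{secmain}

Given $u_0^\e\in H(\Omega_\e)$ and $u_0\in H(\Omega)$, let $m_\e$ and $m=m(u_0)$ be the infima of \eqref{cost} over the admissible pairs on $\Omega_\e$ and on $\Omega$. The assumptions of Section~\ref{secset} are in force throughout.

\subsection{Data independent of the period}

\begin{theorem}[The optimal values need not converge]\label{thmA}
Let $u_0^\e=0$ and $u_0=0$. For every $x_0$ in a residual subset of $\Omega$ there are targets $u_d,\phi_d$ and a force $g\in L^1L^2\cap L^2L^{6/5}$, smooth on $\overline\Omega\times[0,T]$ except at $(x_0,0)$, such that
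\[
0=m=\liminf_{\e\to0}m_\e<\limsup_{\e\to0}m_\e .
\]
\end{theorem}

\subsection{No background force}

The next two theorems use the computer-assisted result of \cite{HWY}, stated as (R2) in Section~\ref{secflows}. In Theorem~\ref{thmB} all hypotheses of \cite[Theorems 4.9 and 4.10]{CDM} hold except the one on the Reynolds number.

\begin{theorem}[A gap in the homogenization limit]\label{thmB}
Let $g=0$. For every $u_0$ in a dense subset of $H(\Omega)$ there are targets $u_d,\phi_d$ and solenoidal fields $u_0^\e\in C_c^\infty(\Omega_\e)^3$, converging to $u_0$ in $L^p$ for all $p<3$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $m=0<\liminf_{\e\to0}m_\e$.
\item The problem on $\Omega$ has exactly one optimal pair. Its velocity is not the $L^2L^2$ limit of the velocities of admissible pairs on $\Omega_{\e_n}$ with bounded controls, for any sequence $\e_n\to0$.
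\end{enumerate}
\end{theorem}

By (ii), the optimal pair has no recovery sequence along any subsequence, and it is not a cluster point of microscopic optimal pairs in the sense of \cite[Definition 4.8]{CDM}.

\begin{theorem}[Discontinuity of the value function]\label{thmC}
Let $g=0$, and let $u_0,u_d,\phi_d$ be those constructed for Theorem~\ref{thmB}. There are solenoidal $u_{0,n}\in C_c^\infty(\Omega)^3$, converging to $u_0$ in $L^p$ for all $p<3$, such that
\[
m(u_0)=0<\liminf_{n\to\infty}m(u_{0,n}).
\]
\end{theorem}

\begin{remark}
The quantities $\sqrt{2m_\e}$ and $\sqrt{2m}$ are $1$-Lipschitz functions of $(u_d,\phi_d)\in L^2L^2\times L^2H^1$. The strict inequalities between optimal values in the three theorems therefore persist on an open set of targets, which includes smooth ones.
\end{remark}

\begin{remark}
In Theorem~\ref{thmA} only the geometry varies, so the obstacles cause the failure. In Theorem~\ref{thmB} the cause is the approximation of the initial velocity. We do not have an example with both $g=0$ and an initial velocity independent of $\e$. Nor do we claim any failure when $g$ and $u_0$ are both smooth.
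\end{remark}

\section{Preliminary results and a priori estimates}\label{secpre}

We use the following facts from \cite[Lemmas 5.1 and 5.4]{CDM}. Uniformly in $\e$,
\begin{equation}\label{korn}
\|\zeta\|_6\lesssim\|\zeta\|_{H^1(X)},\qquad \|z\|_{H^1(X)}\lesssim\|Dz\|\quad(z\in V(X)).
\end{equation}
There is also a linear extension $z\mapsto\tilde z$ from $H^1(\Omega_\e)$ to $H^1(\Omega)$ with $\|\tilde z\|\lesssim\|z\|$ and $\|\nabla\tilde z\|\lesssim\|\nabla z\|$.

\subsection{The capillary force}

\begin{lemma}\label{phase}
\textup{(i)} For a given $u\in L^\infty H(X)\cap L^2V(X)$, the equations \eqref{CH} have a unique solution with initial value $\phi_0$. It satisfies, for every $t$,
\begin{equation}\label{CHenergy}
\mathcal H(\phi(t))+\int_0^t\|\nabla\mu\|^2+(G(\phi),\mu)=\mathcal H(\phi_0)+\int_0^t(\phi\nabla\mu,u).
\end{equation}
The norms of $\phi$ in $L^\infty H^1\cap H^1(H^1)'$, of $\mu$ in $L^2H^1$, and of $\phi\nabla\mu$ in $L^{8/5}L^2$ are bounded in terms of the norm of $u$, uniformly in $\e$.

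\textup{(ii)} Every weak solution satisfies, for every $t$,
\begin{equation}\label{kinetic}
\frac12\|u(t)\|^2+2\int_0^t\|Du\|^2\le\frac12\|u(0)\|^2+\int_0^t(f+g,u),\qquad
\int_0^t\|f\|\le Ct^{3/8}.
\end{equation}
Here $C$ is independent of $\e$ and depends on $u(0),\theta,g$ only through bounds for their norms in $L^2$, $L^2L^2$ and $L^2L^{6/5}$.
\end{lemma}

\begin{proof}
Identity \eqref{CHenergy} follows by testing with $\mu$. The required chain rule is \cite[Lemma 4.1]{RS}, applied to the convex functional $\int\frac12|\nabla\phi|^2+\frac14\phi^4$, whose subgradient $\mu+\phi$ lies in $L^2H^1$. We have
\[
(G(\phi),\mu)=\int G'(\phi)|\nabla\phi|^2+G(\phi)F'(\phi)\ge-C,\qquad
|(\phi\nabla\mu,u)|\le\|\phi\|_6\|u\|_3\|\nabla\mu\|.
\]
Gr\"onwall's inequality bounds $\phi$ in $L^\infty H^1$ and $\nabla\mu$ in $L^2L^2$. The mean of $\mu$ and $\partial_t\phi$ are then bounded by \eqref{CH}. The same estimates give existence by the Galerkin method.

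Let $A=1-\Delta$ with Neumann conditions. By \eqref{korn} and \cite[Theorem 2.4.2]{Da}, $\|e^{-\tau A}\|_{L^q\to L^\infty}\lesssim\tau^{-3/(2q)}$ for $q\ge2$. Since $\phi=e^{-\tau A}\phi+\int_0^\tau e^{-\tau'A}A\phi\,d\tau'$,
\[
\|\phi\|_\infty\lesssim\inf_{\tau>0}\bigl(\tau^{-1/4}\|\phi\|_6+\tau^{1/4}\|A\phi\|\bigr)\lesssim\|\phi\|_6^{1/2}\|A\phi\|^{1/2}.
\]
As $F''\ge-1$, we also have $\|\Delta\phi\|^2\le(\nabla\phi,\nabla\mu)+\|\nabla\phi\|^2$. Thus $A\phi$ is bounded in $L^4L^2$, $\phi$ in $L^8L^\infty$, and $\phi\nabla\mu$ in $L^{8/5}L^2$. The difference $\zeta$ of two solutions satisfies
\[
\tfrac12\tfrac{d}{dt}\|\zeta\|^2+\|\Delta\zeta\|^2\le C(1+\|\phi_1\|_\infty^2+\|\phi_2\|_\infty^2)\|\zeta\|\,\|\Delta\zeta\|,
\]
which gives uniqueness.

For (ii), \eqref{energy} and \eqref{korn} bound $u$ in $L^\infty L^2\cap L^2H^1$. By (i), $f$ is bounded in $L^{8/5}L^2$, and H\"older's inequality gives the second estimate. The first follows by subtracting \eqref{CHenergy} from \eqref{energy}; it extends to all $t$ by weak continuity.
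\end{proof}

\subsection{Compactness and restriction}

\begin{lemma}\label{compact}
Let $X_n$ be either a fixed domain $X$, or $\Omega_{\e_n}$ with $\e_n\to0$, in which case put $X=\Omega$. Consider weak solutions on $X_n$ with zero control, whose initial velocities converge in $L^2$ and whose background forces converge in $L^2L^{6/5}$. Along a subsequence, $u_n$, $\phi_n$ and $\nabla\phi_n$ converge strongly in $L^2L^2$. The limit is a weak solution on $X$ with zero control and the limit data.
\end{lemma}

\begin{proof}
For $\e_n\to0$ this is \cite[Lemma 4.4, Theorem 4.5, Corollary 4.6]{CDM}. For a fixed domain it is the proof of \cite[Theorem 4.2]{CDM}, together with the argument of that corollary. Two changes are needed. First, the decay of the Reynolds number is used there only to discard the convective term. That term converges here, because $u_n\to u$ in $L^2L^4$ and the test fields converge strongly in $H^1$. Second, by \eqref{korn} the background forces are bounded in $L^2V(X_n)'$, so the a priori estimates are unchanged. Their work converges because $u_n\rightharpoonup u$ in $L^2L^6$.
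\end{proof}

We need a restriction operator with pointwise bounds. Let $\eta\in C_c^\infty(B(0,2R_\Oc))$ equal $1$ on $B(0,R_\Oc)$, and set $\eta_\kappa(x)=\eta((x-x_\kappa)/a)$. For a solenoidal $z\in C_c^\infty(\Omega)^3$ define
\begin{equation}\label{restr}
\Psi_\kappa(x)=\int_0^1r\,z(x_\kappa+r(x-x_\kappa))\times(x-x_\kappa)\,dr,\qquad
\Rc_\e z=z-\sum_\kappa\curl(\eta_\kappa\Psi_\kappa).
\end{equation}
Since $\curl\Psi_\kappa=z$, the field $\Rc_\e z$ is solenoidal and belongs to $C_c^\infty(\Omega_\e)^3$. It equals $z$ outside the balls $B^\kappa$, and on $B^\kappa$
\begin{equation}\label{restrb}
|\Rc_\e z|\lesssim\sup_{B^\kappa}|z|,\qquad
|\nabla\Rc_\e z|\lesssim a^{-1}\sup_{B^\kappa}|z|+\sup_{B^\kappa}|\nabla z|.
\end{equation}

\section{Flows with a small growth exponent}\label{secflows}

\subsection{The growth exponent}
Let $(\Dc_\Lambda z)(x)=\Lambda z(\Lambda x)$, so that $\|\Dc_\Lambda z\|=\Lambda^{-1/2}\|z\|$. Fix $\Lambda>1$. A solenoidal field $v\in L^4_{\rm loc}((0,\infty);L^6(\R^3))$ is called \emph{$\Lambda$-periodic} if $\Dc_\Lambda v(\Lambda^2t)=v(t)$. It is called \emph{regular} if it is smooth and
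\begin{equation}\label{regular}
|\partial_t^j\nabla^kv|\le C_k\,d^{-1-2j-k}\qquad(j=0,1,\ k\ge0).
\end{equation}
Put $\Kc_vw=v\cdot\nabla w+w\cdot\nabla v$, and let $\Pc_v(t,\tau)$ be the propagator on $L^2_\sigma$ of
\begin{equation}\label{lin}
\partial_tw-\Delta w+\Kc_vw+\nabla q=0,\qquad\dv w=0 .
\end{equation}
We define the monodromy operator and the growth exponent by
\[
\Mc_v=\Dc_\Lambda\Pc_v(\Lambda^2,1),\qquad \Lambda^{2s(v)}=\max\{1,\ \text{spectral radius of }\Mc_v\}.
\]
In particular $s(v)\ge0$. By scaling, $\Mc_v^n=\Dc_\Lambda^n\Pc_v(\Lambda^{2n},1)$.

\begin{lemma}\label{floquet}
Let $v$ be $\Lambda$-periodic and $s=s(v)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The spectrum of $\Mc_v$ in $\{|z|>\Lambda^{-1/2}\}$ consists of isolated eigenvalues of finite multiplicity. For fixed $\Lambda$, the exponent is a continuous function of $v\in L^4(1,\Lambda^2;L^6)$.
\item For $s'>s$ and $t\ge1$, $\|\Pc_v(t,1)\|\le C_{s'}t^{1/4+s'}$.
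\item If $v$ is regular and $s>0$, there are a real solution $(h,q)$ of \eqref{lin} on $(0,\infty)$ and $L>0$ with
\begin{equation}\label{mode}
\|\nabla^kh(t)\|\le C_kt^{1/4+s-k/2},\qquad
\limsup_{t\to0}\,t^{-1/4-s}\|h(t)\|_{L^2(B_{L\sqrt t})}>0 .
\end{equation}
If moreover $v(t)$ is supported in $\{|x|\le R_1\sqrt t\}$, then
\begin{equation}\label{modept}
|\partial_t^j\nabla^kh|\le C_kt^sd^{-1-2j-k},\qquad|\nabla^kq|\le C_kt^sd^{-2-k}\qquad(j=0,1,\ k\ge0).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Kc_vw=\dv(v\otimes w+w\otimes v)$ and $\|v\otimes w\|_{L^2L^2}\le\|v\|_{L^4L^6}\|w\|_{L^4L^3}$. Hence \eqref{lin} is well posed in the energy class, and $\Mc_v$ depends continuously on $v$ in operator norm. The map $w(1)\mapsto v\otimes w$ is compact from $L^2_\sigma$ to $L^2(1,\Lambda^2;L^2)$. Indeed, this follows from the Aubin--Lions lemma when the factor $v$ is replaced by a bounded function of compact support, and then by approximation. So $\Mc_v$ is a compact perturbation of $\Dc_\Lambda e^{(\Lambda^2-1)\Delta}$, which has norm at most $\Lambda^{-1/2}$. This gives the description of the spectrum. The spectral radius is upper semicontinuous and isolated eigenvalues persist under perturbation, so $s$ is continuous. Part (ii) is the spectral radius formula.

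For (iii), take an eigenvector whose eigenvalue $z$ has modulus $\Lambda^{2s}$. It generates a complex solution on $(0,\infty)$ with $\Dc_\Lambda w(\Lambda^2t)=zw(t)$. Parabolic smoothing over one period and scaling give the upper bounds in \eqref{mode}. The lower bound holds for the real or the imaginary part, which we call $h$.

With $\mathsf F=v\otimes h+h\otimes v$, and since $h(t)\to0$ in $L^2$,
\begin{equation}\label{duhamel}
h(t)=-\int_0^te^{(t-\tau)\Delta}\mathbb P\dv\mathsf F(\tau)\,d\tau,\qquad q=(-\Delta)^{-1}\dv\dv\mathsf F .
\end{equation}
For $|x|\le2R_1\sqrt t$, the spatial bounds in \eqref{modept} follow from \eqref{mode} and Sobolev's inequality. The $k$-th derivatives of the kernel of $e^{t\Delta}\mathbb P\dv$ are $O((|x|+\sqrt t)^{-4-k})$, and $\|\mathsf F(\tau)\|_1\lesssim\tau^{s+1/2}$. For $|x|\ge2R_1\sqrt t$ we therefore get
\[
|\nabla^kh|\le C_kt^{s+3/2}|x|^{-4-k},\qquad|\nabla^kq|\le C_kt^{s+1/2}|x|^{-3-k}.
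\]
The time derivative is bounded by means of \eqref{lin}.
\end{proof}

\subsection{Known results on self-similar flows}
For a solenoidal profile $U$ let $v_U(x,t)=t^{-1/2}U(x/\sqrt t)$, which we regard as $2$-periodic. The profile is called \emph{unstable} if the operator
\[
\Phi\mapsto\Delta\Phi+\tfrac12(1+x\cdot\nabla)\Phi-\mathbb P\Kc_U\Phi
\]
has an eigenvalue $\omega$ with positive real part and a solenoidal eigenfunction $\Phi\in H^1$. In that case $t^{\omega-1/2}\Phi(x/\sqrt t)$ solves \eqref{lin}, so $s(v_U)>0$. We use three results.

\begin{enumerate}[label=(R\arabic*)]
\item \cite[Theorem 1.3]{ABC}. There is an unstable profile in $C_c^\infty(\R^3)^3$.
\item \cite[Theorem 2 and Section 2.1]{HWY}. There are a solenoidal, $(-1)$-homogeneous $u_*\in C^\infty(\R^3\setminus\{0\})^3$ and a smooth unstable profile $U$, with $\nabla U\in L^2$ and $U=u_*+O(|x|^{-2})$ at infinity, such that $v_U$ solves the unforced Navier--Stokes equations.
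\item \cite[Theorems 4.1 and 5.1]{JS14}. Every solenoidal, $(-1)$-homogeneous datum $z$ that is smooth off the origin has a self-similar local Leray solution $v_U$. Every such solution satisfies
\[
|\nabla^k(U-e^{\Delta}z)|\le C_k(1+|x|)^{-3-k},
\]
where $C_k$ depends only on $k$ and on bounds for finitely many derivatives of $z$ on the unit sphere.
\end{enumerate}

Here a local Leray solution is a suitable weak solution with uniformly locally finite energy and dissipation that decays at spatial infinity \cite[Definition 3.1]{JS14}. The solution in (R2) is of this kind, and so is any smooth self-similar solution obeying the bounds in (R3). Those bounds imply \eqref{regular}. By the equation, the pressure can then be normalized so that $|\nabla^kp|\le C_kd^{-2-k}$.

We do not know that the eigenvalue in (R2) is the leading one. The next lemma makes this information unnecessary.

\begin{lemma}\label{alternative}
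For some $\sigma\in(0,1]$ there is a self-similar local Leray solution $v$ with datum $\sigma u_*$ such that one of the following holds:
\begin{enumerate}[label=\textup{(\Roman*)}]
\item $0<s(v)<1/8$;
\item $s(v)=0$, and there is a second self-similar local Leray solution $v'\ne v$ with the same datum.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the set of pairs $(\sigma,U)$ such that $\sigma\in[0,1]$ and $v_U$ is a local Leray solution with datum $\sigma u_*$. By (R3), $\mathcal Z$ is compact in $[0,1]\times L^6$ and projects onto $[0,1]$. If $\sigma=0$, the energy $\|v_U(t)\|^2=t^{1/2}\|U\|^2$ is finite and nonincreasing, so $U=0$ and $s=0$.

Suppose that (I) holds nowhere on $\mathcal Z$. Since $s$ is continuous, $\mathcal Z$ is the disjoint union of the compact sets $\mathcal Z_0=\{s=0\}$ and $\mathcal Z_1=\{s\ge1/8\}$. By (R2), $\mathcal Z_1$ is not empty. Let $\sigma>0$ be the least parameter occurring in it. All smaller parameters occur in $\mathcal Z_0$, and by compactness so does $\sigma$. This is (II).
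\end{proof}

\subsection{An unstable flow with pauses}
For Theorem~\ref{thmA} we need an expanding flow that is switched off while it would cross the boundary of an obstacle. Its instability has to survive the pauses.

\begin{lemma}\label{pauses}
There are $0<R_0<R_1$ and arbitrarily large $H$ for which there exist $\Lambda>H$ and a regular $\Lambda$-periodic field $v$ such that
\[
\operatorname{supp}v(t)\subset\{R_0\sqrt t\le|x|\le R_1\sqrt t\},\qquad v(t)=0\ \text{ for }t\in[1,H^2],\qquad 0<s(v)\le\tfrac1{16}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: The profile.}
Cut off the profile in (R1) in a small ball about the origin, as in \eqref{restr}. By \eqref{restrb} the change is small in $L^6$. We obtain a smooth solenoidal $U$, supported in an annulus $\{R_0\le|x|\le R_1\}$, with $s(v_U)>0$. Let $\Mc=\Mc_{v_U}$, and let $\Pi$ be the finite-rank Riesz projection for its eigenvalues of maximal modulus. There are $1<r_2<r_1$ and $c,C>0$ such that, for all $n\ge0$,
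\begin{equation}\label{gap}
\|\Mc^n\Pi y\|\ge cr_1^n\|\Pi y\|,\qquad\|\Mc^n(I-\Pi)\|\le Cr_2^n .
\end{equation}

\textbf{Step 2: Transfer across a pause.}
A pause acts by $T_H=\Dc_He^{(H^2-1)\Delta}$. We claim that $\Pi T_H$ is invertible on $\operatorname{ran}\Pi$ for arbitrarily large $H$.

The backward iterates of any $y\in\operatorname{ran}\Pi$ within that space are bounded. Hence $y=h(1)$ for a solution $h$ of the equation linearized at $v_U$ on $(0,1]$, with $\|h(t)\|\lesssim t^{1/4}$. Formula \eqref{duhamel} holds, with $\mathsf F\in L^1(\R^3\times(0,1))$ supported in $\{|x|\le R_1\}$. Putting $z=1/H$, we find
\[
\widehat{T_Hy}(\xi)=-iz^3\int_0^1e^{-(1-\tau z^2)|\xi|^2}\,\widehat{\mathbb P}(\xi)\,\widehat{\mathsf F}(z\xi,\tau)\xi\,d\tau .
\]
For complex $|z|<1$ we have $|\widehat{\mathsf F}(z\xi,\tau)|\le e^{R_1|\xi|}\|\mathsf F(\tau)\|_1$. The right-hand side is therefore a holomorphic $L^2$-valued function on the unit disc. So $\det(\Pi T_H|_{\operatorname{ran}\Pi})$ is real analytic in $H>1$. It tends to $1$ as $H\downarrow1$, so its zeros are isolated, and the claim follows.

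\textbf{Step 3: Instability.}
Fix such an $H$. If $\delta>0$ is small, then $\|\Pi T_Hy\|\ge c'\|\Pi y\|$, with $c'>0$, on the cone $\{\|(I-\Pi)y\|\le\delta\|\Pi y\|\}$. By \eqref{gap}, for large $n$ the operator $\Mc^nT_H$ maps this cone into itself and at least doubles $\|\Pi y\|$. Its spectral radius is thus at least $2$.

Put $\Lambda=2^nH$. Then $\Mc^nT_H$ is the monodromy operator of the $\Lambda$-periodic field that equals $0$ on $[1,H^2]$ and $v_U$ on $(H^2,\Lambda^2)$. By Lemma~\ref{floquet}(i), the exponent stays positive when the indicator of $(H^2,\Lambda^2)$ is replaced by a sufficiently close function in $C_c^\infty(H^2,\Lambda^2)$. Finally, multiply the field by a constant in $[0,1]$. The exponent is continuous in this constant and vanishes at $0$, so it takes a value in $(0,1/16]$.
\end{proof}

\section{Confinement of weak solutions in the perforated domain}\label{secconf}

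\subsection{Approximate solutions}
Let $t_*=\min\{1,T\}$, and let $v$ be regular and $\Lambda$-periodic.

\begin{definition}\label{approx}
Let $\bar u,\bar p$ be smooth on $\Omega\times(0,t_*]$ and supported in a fixed compact subset of $\Omega$, with $\dv\bar u=0$. We call $\bar u$ an \emph{approximate solution of order $\gamma>0$ modelled on $v$} if
\begin{gather*}
d|\bar u|+d^2(|\nabla\bar u|+|\bar p|)+d^3(|\nabla^2\bar u|+|\partial_t\bar u|+|\nabla\bar p|)\lesssim1,\qquad
\lim_{t\to0}\sqrt t\,\|\bar u(t)-v(t)\|_{L^\infty(\Omega)}=0,\\
\|E(t)\|\lesssim t^{\gamma-3/4},\qquad\text{where }E=\partial_t\bar u+\bar u\cdot\nabla\bar u-\Delta\bar u+\nabla\bar p-g .
\end{gather*}
\end{definition}

Our approximate solutions come from a cutoff. Let $B_{2\rho}\Subset\Omega$, and let $\chi\in C_c^\infty(B_{2\rho})$ equal $1$ near $\overline{B_\rho}$. Let $\mathcal B$ be the Bogovski\u\i\ operator on $B_{2\rho}\setminus\overline{B_\rho}$ \cite[Section III.3]{Ga}. Both are obtained by scaling from $\rho=1$. For a solenoidal $z$ on $\R^3$ put
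\[
\Lc z=\chi z-\mathcal B(\nabla\chi\cdot z).
\]
This field is solenoidal, is supported in $B_{2\rho}$, and equals $z$ on $B_\rho$. If $z$ satisfies \eqref{regular} for $t\le1$, so does $\Lc z$.

\subsection{The confinement estimate}
In the next statement $\Rc=\Rc_\e$ if $X=\Omega_\e$, and $\Rc$ is the identity if $X=\Omega$.

\begin{proposition}\label{conf}
Let $s(v)<\gamma\le1/8$, and let $\bar u$ be an approximate solution of order $\gamma$ modelled on $v$. For each $M\ge1$ there are $C,t_1>0$, independent of $X$ and $t_0$, with the following property. Let $0<t_0<t_*$. If $X=\Omega_\e$, assume:
\begin{itemize}
\item[\textup{(G)}] $d\ge\e/8$ on $B^\kappa\times[t_0,t_*]$ for all $\kappa$ with at most one exception. If there is an exception, then $a^2\le Mt_0$, and $\bar u,\bar p$ vanish on that cylinder.
\end{itemize}
Let $u\in C_w([t_0,t_*];H(X))\cap L^2(t_0,t_*;V(X))$ satisfy the momentum equation \eqref{mom} with some force $f$. Suppose that, for $t\in[t_0,t_*]$,
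\begin{equation}\label{hyp}
\begin{gathered}
\|u(t_0)-\Rc\bar u(t_0)\|\le Mt_0^{3/8},\qquad\int_{t_0}^t\|f\|\le Mt^{3/8},\\
\frac12\|u(t)\|^2+2\int_{t_0}^t\|Du\|^2\le\frac12\|u(t_0)\|^2+Mt_0^{3/4}+\int_{t_0}^t(f+g,u).
\end{gathered}
\end{equation}
Then
\[
\|u(t)-\Rc\bar u(t)\|\le Ct^{1/4+\gamma}\qquad\text{for }t_0\le t\le t_1 .
\]
\end{proposition}

\begin{proof}
Put $\hat u=\Rc\bar u$ and $w=u-\hat u$. Constants may depend on $M$, $\gamma$, $v$ and $\bar u$.

\textbf{Step 1: The equation for $\hat u$.}
Let $\Sigma=\bar u\otimes\bar u-2D\bar u+\bar pI$ and $\eta_\e=\sum_\kappa\eta_\kappa$, with $\eta_\e=0$ if $X=\Omega$. Define
\[
r_1=E+\partial_t(\hat u-\bar u)-\dv(\eta_\e\Sigma),\qquad
r_2=\hat u\otimes\hat u-2D\hat u-(1-\eta_\e)(\bar u\otimes\bar u-2D\bar u).
\]
Since $\partial_t\bar u+\dv\Sigma=g+E$,
\[
\partial_t\hat u+\dv\bigl(\hat u\otimes\hat u-2D\hat u+(1-\eta_\e)\bar pI\bigr)=g+r_1+\dv r_2 .
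\]
Both tensors under a divergence vanish near $\partial X$. Hence, for $\psi\in V(X)$,
\begin{equation}\label{weq}
\langle\partial_tw,\psi\rangle+2(Dw,D\psi)=(\hat u\otimes w+w\otimes\hat u+w\otimes w+r_2,\nabla\psi)+(f-r_1,\psi).
\end{equation}

The fields $r_1-E$ and $r_2$ are supported in the non-exceptional balls. On each of them $d$ is comparable to a constant and $d\gtrsim a$. By \eqref{restrb},
\[
|\hat u|\lesssim d^{-1},\qquad|r_2|\lesssim a^{-1}d^{-1},\qquad|r_1-E|\lesssim a^{-1}d^{-2}.
\]
By (G), the integral of $d^{-2}$ or $d^{-4}$ over such a ball is at most $C(a/\e)^3$ times the integral over its cell. As $a\le\e^3$, we obtain $\|r_2\|\lesssim1$ and $\|r_1-E\|\lesssim t^{-1/4}$. Consequently
\begin{equation}\label{errors}
\int_{t_0}^t\|f-r_1\|+\Bigl(\int_{t_0}^t\|r_2\|^2\Bigr)^{1/2}\lesssim t^{1/4+\gamma}.
\end{equation}

\textbf{Step 2: Relative energy.}
The field $\hat u$ is smooth and is an admissible test function. We combine the energy inequality for $u$, the energy identity for $\hat u$, and each of the two equations tested with the other solution. This gives
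\[
\frac12\|w(t)\|^2+2\int_{t_0}^t\|Dw\|^2\le Ct_0^{3/4}+\int_{t_0}^t(w\cdot\nabla w,\hat u)+(f-r_1,w)+(r_2,\nabla w).
\]
Set
\[
Y(t)=t^{1/2+2\gamma}+\int_{t_0}^t\!\int_X\frac{|w|^2}{d^2},\qquad Z(t)=\frac{Y(t)}{t^{1/2+2\gamma}} .
\]
Take the supremum over $[t_0,t]$ and use \eqref{korn}, \eqref{errors} and Young's inequality. We get
\begin{equation}\label{rel}
\|w(t)\|^2+\int_{t_0}^t\|\nabla w\|^2\le C_1Y(t).
\end{equation}
It remains to bound $Z$. Since $d^2\ge t$, inequality \eqref{rel} gives $Z'\le C_1Z/t$. Thus
\begin{equation}\label{crude}
Z(t_0)=1,\qquad Z(t')\le(t'/t)^{C_1}Z(t)\quad(t\le t').
\end{equation}
The exponent $C_1$ may be large. In the next two steps we improve on it by linearization.

\textbf{Step 3: Rescaling.}
We claim that there are an integer power $K>1$ of $\Lambda^2$ and $\delta\in(0,1)$ such that
\begin{equation}\label{claim}
t\in K^{\mathbb Z}\cap[t_0,t_*/K],\quad\delta^{-1}\le Z(t)\le\delta t^{-2\gamma}
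\quad\Longrightarrow\quad Z(Kt)\le Z(t).
\end{equation}
The number $K$ is chosen in Step 4. Suppose that no $\delta$ works for it. Then there are $X_n,t_{0,n},u_n,f_n$ satisfying the hypotheses, and times $t_n=\ell_n^2\in K^{\mathbb Z}$, such that
\[
Z_n(t_n)\to\infty,\qquad \vartheta_n^2:=t_n^{2\gamma}Z_n(t_n)\to0,\qquad Z_n(Kt_n)>Z_n(t_n).
\]
In particular $t_n\to0$, and $t_{0,n}/t_n\to0$ by \eqref{crude}. For $1\le t\le K$ define
\[
W_n(x,t)=\ell_n^{3/2}Y_n(t_n)^{-1/2}\,w_n(\ell_nx,\ell_n^2t),\qquad
v_n(x,t)=\ell_n\hat u_n(\ell_nx,\ell_n^2t).
\]
By impermeability, the zero extension of $W_n(t)$ belongs to $L^2_\sigma$. By \eqref{rel}, $\|W_n(1)\|^2\le C_1$. By \eqref{rel} and \eqref{crude}, the rescaled Sobolev extensions $\tilde W_n$ are bounded in $L^\infty(1,K;L^2(\R^3))\cap L^2(1,K;H^1(\R^3))$.

The field $W_n$ solves the rescaled form of \eqref{weq}. The drift is $v_n$, and the quadratic term carries the factor $\vartheta_n\to0$. By \eqref{errors}, the two forcing terms are $O(Z_n(t_n)^{-1/2})$ in $L^1L^2$ and in $L^2L^2$, respectively.

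The obstacles disappear in this limit. Fix $L\ge1$. If a non-exceptional ball meets $B_{L\ell_n}$, then $\e_n\lesssim L\ell_n$ by (G), and at most $C(L\ell_n/\e_n)^3$ balls meet $B_{L\ell_n}$. The sum of the rescaled radii of all the balls that meet $B_{L\ell_n}$ is therefore at most
\begin{equation}\label{capacity}
CL^3\ell_n^2+C\sqrt{t_{0,n}}/\ell_n\longrightarrow0 .
\end{equation}
Here the first term uses $a_n\le\e_n^3$, and the second accounts for the exceptional ball.

\textbf{Step 4: The linear limit.}
The fields $v_n$ are uniformly bounded. They converge to $v$ locally in measure, by Definition~\ref{approx}, \eqref{capacity} and the periodicity of $v$. Let $\psi\in C_c^\infty(\R^3)^3$ be solenoidal, and let $\psi_n$ be its restriction \eqref{restr} to the rescaled domain. By \eqref{restrb} and \eqref{capacity}, $\psi_n\to\psi$ in $H^1$.

Test the equation with $\psi_n$. The quadratic and forcing terms tend to zero in $L^1(1,K)$, and the viscous and drift terms are bounded in $L^2(1,K)$. So the functions $t\mapsto(W_n(t),\psi)$ are precompact in $C([1,K])$. By a diagonal argument, a subsequence satisfies $W_n(t)\rightharpoonup W(t)$ in $L^2_\sigma$ for every $t$.

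The difference $\tilde W_n-W_n$ is supported in the rescaled obstacles, whose measure in any ball tends to zero. Hence also $\tilde W_n(t)\rightharpoonup W(t)$. The $L^2H^1$ bound and Ehrling's lemma give $\tilde W_n\to W$, and so $W_n\to W$, strongly in $L^2(1,K;L^2_{\rm loc})$. Passing to the limit, we see that $W$ solves \eqref{lin} in the energy class. Therefore
\[
W(t)=\Pc_v(t,1)W(1),\qquad\|W(1)\|^2\le C_1.
\]

Fix $s'\in(s(v),\gamma)$. The weight $d^{-2}$ is bounded for $t\ge1$ and decays at spatial infinity. Local strong convergence and Lemma~\ref{floquet}(ii) thus give
\[
\lim_{n\to\infty}\frac{Y_n(Kt_n)}{Y_n(t_n)}=1+\int_1^K\!\!\int_{\R^3}\frac{|W|^2}{d^2}
\le1+C\int_1^Kt^{-1/2+2s'}\,dt\le C_2K^{1/2+2s'}.
\]
The constant $C_2$ depends only on $C_1$, $s'$ and $v$. We may therefore choose $K$ at the outset so that $C_2K^{2s'}<K^{2\gamma}$. This contradicts $Z_n(Kt_n)>Z_n(t_n)$ and proves \eqref{claim}.

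\textbf{Step 5: Iteration.}
Choose $t_1\le t_*/K$ with $K^{C_1}/\delta\le\delta t_1^{-2\gamma}$. We show that $Z\le K^{C_1}/\delta$ at all points of $K^{\mathbb Z}\cap[t_0,t_1]$. At the first point this follows from \eqref{crude}. The bound passes from $t$ to $Kt$ by \eqref{crude} if $Z(t)<1/\delta$, and by \eqref{claim} otherwise. A last use of \eqref{crude} gives $Z\le K^{2C_1}/\delta$ on $[t_0,t_1]$, and \eqref{rel} concludes the proof.
\end{proof}

\section{Unforced solutions of the limit system}\label{secexact}

In this section $g=0$, and $v$ is a self-similar local Leray solution with datum $\sigma u_*$ and pressure $p$. For a solenoidal $b\in C_c^\infty(\Omega)^3$ put
\begin{equation}\label{ubar}
\bar u=\Lc v+b,\qquad\bar p=\chi p,\qquad u_0=\Lc(\sigma u_*)+b .
\end{equation}
The residual $E$ is bounded outside $B_\rho$ and equals $\Kc_vb+b\cdot\nabla b-\Delta b$ inside. Hence $\|E(t)\|\lesssim t^{-1/4}$, and $\bar u$ is an approximate solution of every order $\gamma\le1/2$, modelled on $v$. By dominated convergence, $\bar u(t)\to u_0$ as $t\to0$ in every $L^r$ with $r<3$.

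\begin{proposition}\label{exact}
\textup{(i)} There is a weak solution on $\Omega$ with zero control and initial velocity $u_0$ such that $\|u(t)-\bar u(t)\|=o(t^{1/4})$ as $t\to0$.

\textup{(ii)} If $0<s=s(v)<1/8$, there is one such that $\limsup_{t\to0}t^{-1/4-s}\|u(t)-\bar u(t)\|>0$.
\end{proposition}

\begin{proof}
For $\gamma>0$ let $\mathcal Y_\gamma$ be the Banach space of fields $k$ on $\R^3\times(0,\infty)$ with
\[
\|k\|_{\mathcal Y_\gamma}=\sup_{t>0}t^{-\gamma}[k]_t<\infty,\qquad[k]_t:=\|k\|_{L^{4/3}(0,t;L^2)}.
\]
For $X\in\{\Omega,\R^3\}$ let $\Sc_Xk$ be the solution of the Stokes system on $X$ with force $k$ and zero initial and boundary values. The gradient of the Stokes semigroup maps $L^2$ to $L^2$ and to $L^3$, with norms $O(t^{-1/2})$ and $O(t^{-3/4})$. The Hardy--Littlewood--Sobolev inequality in time gives
\begin{equation}\label{stokes}
t^{-1/4}\|\Sc_Xk\|_{L^\infty(0,t;L^2)}+\|\nabla\Sc_Xk\|_{L^4(0,t;L^2)}+\|\nabla\Sc_Xk\|_{L^2(0,t;L^3)}\lesssim[k]_t .
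\end{equation}
In particular $Q(k,k')=\Sc_\Omega k\cdot\nabla\Sc_\Omega k'$ satisfies $[Q(k,k')]_t\lesssim[k]_t[k']_t$.

\textbf{Step 1: The linear problem on $\R^3$.}
We have $\|\Kc_vw\|\lesssim t^{-1/2}\|\nabla w\|+t^{-1}\|w\|$. Summing over dyadic time intervals shows that $\Tc=I+\Kc_v\Sc_{\R^3}$ is bounded on $\mathcal Y_\gamma$. We claim that it is invertible if the circle $|z|=\Lambda^{2\gamma}$ misses the spectrum of $\Mc_v$. By Lemma~\ref{floquet}(i), this excludes only finitely many $\gamma>0$.

Let $\varphi\in\mathcal Y_\gamma$. Through $y_n=\Dc_\Lambda^nw(\Lambda^{2n})$, the solutions $w$ of \eqref{lin} on $(0,\infty)$ with right-hand side $\varphi$ correspond to the sequences satisfying
\[
y_{n+1}=\Mc_vy_n+\varphi_n\qquad(n\in\mathbb Z).
\]
Here $\varphi_n$ is the rescaled Duhamel integral over one period, and $\|\varphi_n\|\lesssim\Lambda^{2n\gamma}\|\varphi\|_{\mathcal Y_\gamma}$. The operator $\Lambda^{-2\gamma}\Mc_v$ has no spectrum on the unit circle. So there is exactly one solution with $\|y_n\|=O(\Lambda^{2n\gamma})$, obtained by summing the stable part forwards and the unstable part backwards.

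The energy estimate on each period gives $\|w(t)\|\lesssim t^{1/4+\gamma}$ and $\Kc_vw\in\mathcal Y_\gamma$. Then $k=\varphi-\Kc_vw$ satisfies $w=\Sc_{\R^3}k$ and $\Tc k=\varphi$. Injectivity follows from the uniqueness of $(y_n)$.

\textbf{Step 2: Comparison with $\Omega$.}
Let $Nk=\mathbf 1_\Omega\Kc_{\bar u}\Sc_\Omega k-\Kc_v\Sc_{\R^3}k$. We claim that
\begin{equation}\label{N}
[Nk]_t\lesssim t^{\gamma+1/2}\|k\|_{\mathcal Y_\gamma}\qquad(t\le t_*).
\end{equation}
Outside $B_{\rho/2}$ the coefficients of both operators are bounded, so \eqref{stokes} suffices. Inside, $Nk=\Kc_b\Sc_\Omega k+\Kc_ve$ with $e=\Sc_\Omega k-\Sc_{\R^3}k$, and the first term is handled in the same way.

In $B_\rho$ the field $\curl e$ solves the heat equation with zero initial value, and $-\Delta e=\curl\curl e$. Interior estimates for these two equations give
\begin{equation}\label{interior}
\|e(t)\|_{C^1(B_{\rho/2})}\lesssim\|e\|_{L^\infty(0,t;L^2(B_\rho))}\lesssim t^{1/4}[k]_t .
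\end{equation}
Since $\|v(t)\|_{H^1(B_\rho)}\lesssim t^{-1/4}$, we get $\|\Kc_ve(t)\|_{L^2(B_{\rho/2})}\lesssim[k]_t$. This proves \eqref{N}.

\textbf{Step 3: The momentum equation with a given force.}
For (i), put $k_0=0$, choose $\gamma\in(0,1/8)$, and let $\gamma_0=\gamma$. For (ii), take $h$ from Lemma~\ref{floquet}(iii), put $k_0=-\Kc_vh$ and $\gamma_0=s$, and choose $s<\gamma<\min\{2s,1/8\}$; note that $h=\Sc_{\R^3}k_0$. In both cases $k_0\in\mathcal Y_{\gamma_0}$ and $\Tc k_0=0$, and we take $\gamma$ so that $\Tc$ is invertible on $\mathcal Y_\gamma$.

Let $\mathcal C$ be the closed ball of radius $C_0$ in $L^{8/5}(0,t_1;L^2(\Omega))$. For $f\in\mathcal C$ consider the equation
\begin{equation}\label{fixed}
\Tc k=\mathbf 1_{(0,t_1)}\bigl(f-E-N(k_0+k)-Q(k_0+k,k_0+k)\bigr)
\end{equation}
in the unit ball of $\mathcal Y_\gamma$. The norm of the right-hand side is at most
\[
C\bigl((1+C_0)\,t_1^{1/8-\gamma}+t_1^{2\gamma_0-\gamma}\bigr),
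\]
and its Lipschitz constant in $k$ is at most $Ct_1^{\gamma_0}$. For small $t_1$, the contraction principle gives a unique solution in that ball. The field
\[
u_f=\bar u+\Sc_\Omega(k_0+k)
\]
solves the Navier--Stokes equations on $\Omega\times(0,t_1)$ with force $f$ and initial value $u_0$. By \eqref{stokes}, its norm in $L^\infty L^2\cap L^2H^1$ is bounded independently of $C_0$ and $t_1$.

We have $\|\Sc_\Omega k(t)\|\lesssim t^{1/4+\gamma}$, which is the estimate required in (i). In case (ii), \eqref{interior} gives $\|\Sc_\Omega k_0-h\|_{L^2(B_{L\sqrt t})}\lesssim t^{1+s}$. The required lower bound then follows from \eqref{mode} and $\gamma>s$.

\textbf{Step 4: Coupling with the phase field.}
Let $(\phi_f,\mu_f)$ solve \eqref{CH} with velocity $u_f$. By Lemma~\ref{phase}(i), we can fix $C_0$, and then $t_1$, so that $f\mapsto-\phi_f\nabla\mu_f$ maps $\mathcal C$ into itself.

This map is weakly continuous. Indeed, let $f_n\rightharpoonup f$. A subsequence of the corresponding $k_n$ converges weakly in $L^{4/3}(0,t;L^2)$ for every $t$, to an element of the unit ball of $\mathcal Y_\gamma$. By the Aubin--Lions lemma, $\Sc_\Omega k_n$ converges strongly in $L^2(0,t_1;L^2)$. We may thus pass to the limit in \eqref{fixed}, and uniqueness gives $u_{f_n}\to u_f$ in $L^2(0,t_1;L^2)$. The bounds and the uniqueness in Lemma~\ref{phase}(i) then give $\phi_{f_n}\to\phi_f$ in $C([0,t_1];L^4)$ and $\nabla\mu_{f_n}\rightharpoonup\nabla\mu_f$. So the products converge weakly.

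The Schauder--Tychonoff theorem provides a fixed point, which solves \eqref{mom} and \eqref{CH} on $(0,t_1)$ with $\theta=0$. Its velocity belongs to $C([0,t_1];L^2)$, and to $L^4(\tau,t_1;L^6)$ for each $\tau>0$. It therefore satisfies the kinetic energy identity on $[0,t_1]$. Adding \eqref{CHenergy} gives \eqref{energy} with equality. We continue from time $t_1$ by any weak solution with zero control.
\end{proof}

\section{Proofs of the results on the control problems}\label{secproofs}

We use the following observation repeatedly. A bound $\|u(t)-\bar u(t)\|\le Ct^r$ that holds for a.e.\ $t\in(0,t_1)$ holds for all such $t$, by weak continuity. Bounds of this form therefore pass to $L^2L^2$ limits that are weak solutions.

\subsection{Proofs of Theorems~\ref{thmB} and~\ref{thmC}}

\textbf{Step 1: The data.}
Fix any $x_0\in\Omega$. Take $v$ from Lemma~\ref{alternative}, so that $s(v)<1/8$, and define $\bar u$ and $u_0$ by \eqref{ubar}. By scaling, $\|u_0-b\|=C\rho^{1/2}$. As $b$ and $\rho$ vary, these $u_0$ form a dense subset of $H(\Omega)$. Put
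\[
u_0^\e=\Rc_\e\bar u(\e^2).
\]
For each $t\in[0,t_*)$ the fields $\Rc_\e\bar u(t+\e^2)$ are bounded by $C/|x-x_0|$ and converge in measure to $\bar u(t)$, where $\bar u(0)=u_0$. They therefore converge in $L^p$ for all $p<3$.

\textbf{Step 2: The targets.}
There is a weak solution $(u^*,\phi^*,\mu^*)$ on $\Omega$, with zero control and initial velocity $u_0$, such that
\begin{equation}\label{escape}
\limsup_{t\to0}\,t^{-3/8}\|u^*(t)-\bar u(t)\|=\infty .
\end{equation}
In case (I) it is given by Proposition~\ref{exact}(ii). In case (II) we apply Proposition~\ref{exact}(i) to $v'$, which has the same datum, and use $\|\Lc v'(t)-\Lc v(t)\|\gtrsim t^{1/4}$ for small $t$.

Set $u_d=u^*$ and $\phi_d=\phi^*$. Then $m=0$. A pair of cost zero has $\theta=0$, $u=u^*$ and $\phi=\phi^*$, so the optimal pair is unique.

\textbf{Step 3: The optimal pair cannot be approached.}
Consider admissible pairs on $\Omega_\e$ with bounded controls, and shift their time variable by $t_0=\e^2$. Condition (G) holds because $d\ge\e$, and \eqref{hyp} holds by Lemma~\ref{phase}(ii). Proposition~\ref{conf} with $\gamma=1/8$ gives
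\[
\|u^\e(t)-\Rc_\e\bar u(t+\e^2)\|\le C(t+\e^2)^{3/8}\qquad(0\le t\le t_1-\e^2),
\]
with $C$ and $t_1$ independent of $\e$. If $u^{\e_n}\to u^*$ in $L^2L^2$, then $\|u^*(t)-\bar u(t)\|\le Ct^{3/8}$ for $t<t_1$. This contradicts \eqref{escape} and proves Theorem~\ref{thmB}(ii).

If $m_{\e_n}\to0$ along some sequence $\e_n\to0$, there are admissible pairs with $\theta^{\e_n}\to0$ and $u^{\e_n}\to u^*$ in $L^2L^2$. We have just excluded this, and (i) follows.

\textbf{Step 4: The value function.}
Put $u_{0,n}=\bar u(1/n)$ for large $n$. Step 3, with $X=\Omega$ and $t_0=1/n$, shows that no subsequence of $m(u_{0,n})$ tends to zero. This proves Theorem~\ref{thmC}. \qed

\subsection{Proof of Theorem~\ref{thmA}}

\textbf{Step 1: The point and the force.}
Take $v$ from Lemma~\ref{pauses} with $H\ge6R_\Oc R_1/(r_\Oc R_0)$, and write $s=s(v)$. Define $\e_n$ by
\[
\e_n^\alpha=2R_1\Lambda^{-n}/r_\Oc .
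\]
For each $j$ consider two subsets of $\Omega$. The first consists of the points at distance less than $r_\Oc\e_n^\alpha/2$ from an obstacle center of $\Omega_{\e_n}$, for some $n\ge j$. The second consists of the points at distance more than $\e/4$ from $\e(\mathbb Z^3+y_0)$, for some $\e<1/j$. Both sets are open and dense. Let $x_0$ belong to all of them; such points form a residual set. We obtain two sequences of periods tending to zero, which we call \emph{covering} and \emph{distant}.

Center $v$ at $x_0$ and put
\[
g=\partial_tv+v\cdot\nabla v-\Delta v\qquad\text{on }\Omega\times(0,\infty).
\]
This force is supported in $\{|x-x_0|\le R_1\sqrt t\}$ and is smooth away from $(x_0,0)$. Moreover $\|g(t)\|\lesssim t^{-3/4}$ and $\|g(t)\|_{6/5}\lesssim t^{-1/4}$, so $g\in L^1L^2\cap L^2L^{6/5}$.

Let $(h,q)$ be given by Lemma~\ref{floquet}(iii), and set
\[
\bar u=\Lc v,\quad\bar p=0,\qquad\qquad\bar u'=\Lc(v+h),\quad\bar p'=\chi q .
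\]
Both residuals are bounded outside $B_\rho$. Inside $B_\rho$ they equal $0$ and $h\cdot\nabla h$, and $\|h\cdot\nabla h\|\lesssim t^{2s-3/4}$ by \eqref{modept}. Thus $\bar u$ and $\bar u'$ are approximate solutions modelled on $v$, of orders $1/8$ and $2s$. Both orders lie in $(s,1/8]$.

\textbf{Step 2: Distant periods.}
For a small distant period $\e$, condition (G) holds for every $t_0>0$, with no exception. Take a weak solution on $\Omega_\e$ with zero control that starts at time $t_0$ from $(\Rc_\e\bar u'(t_0),\phi_0)$. By Lemma~\ref{phase}(ii) and Proposition~\ref{conf},
\begin{equation}\label{second}
\|u(t)-\Rc_\e\bar u'(t)\|\le Ct^{1/4+2s}\qquad(t_0\le t\le t_1),
\end{equation}
where $C$ and $t_1$ do not depend on $t_0$ or $\e$.

As $t_0\to0$, we have $\Rc_\e\bar u'(t_0)\to0$ in $L^2$ and $g(\cdot+t_0)\to g$ in $L^2L^{6/5}$. Lemma~\ref{compact} gives a weak solution $(u^\e,\phi^\e,\mu^\e)$ on $\Omega_\e$ that has zero control, starts from rest, and satisfies \eqref{second} on $(0,t_1)$.

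Apply Lemma~\ref{compact} again, now along the distant periods. A subsequence converges to a weak solution $(u^*,\phi^*,\mu^*)$ on $\Omega$ with zero control and zero initial velocity, and
\[
\|u^*(t)-\bar u'(t)\|\le Ct^{1/4+2s}\qquad(0<t<t_1).
\]
Set $u_d=u^*$ and $\phi_d=\phi^*$. Then $m=0$. Along the subsequence,
\[
m_\e\le J_{\Omega_\e}(0,u^\e,\phi^\e)\longrightarrow0,
\]
so $\liminf m_\e=0$. Since $\bar u'-\bar u=h$ on $B_\rho$, the lower bound in \eqref{mode} shows that $u^*$ satisfies \eqref{escape}, with the present $\bar u$.

\textbf{Step 3: Covering periods.}
Let $\e=\e_n$ be a small covering period, let $x_\kappa$ be the center near $x_0$, and put $t_0=\Lambda^{-2n}$. Then $R_1\sqrt{t_0}=r_\Oc a/2$. For $t\le t_0$ the support of $g(t)$ lies in $B(x_\kappa,r_\Oc a)$, which is contained in the obstacle. So $g=0$ in the fluid up to time $t_0$.

For $t_0\le t\le H^2t_0$ we have $v(t)=0$. At later times $v(t)$ vanishes on the ball about $x_0$ of radius $R_0H\sqrt{t_0}\ge3R_\Oc a$, and this ball contains $B^\kappa$. All other balls $B^{\kappa'}$ are at distance at least $\e/2$ from $x_0$. Hence (G) holds for $\bar u$, with $B^\kappa$ as the exception, and $\bar u(t_0)=0$.

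Consider any admissible pairs along the covering periods with bounded controls. Since $u^\e(0)=0$ and $g=0$ on $\Omega_\e\times(0,t_0)$, the inequalities \eqref{kinetic} give
\[
\sup_{t\le t_0}\|u^\e(t)\|\lesssim t_0^{3/8},\qquad\int_0^{t_0}|(f,u^\e)|\lesssim t_0^{3/4}.
\]
Together with \eqref{kinetic} for $t\ge t_0$, this yields \eqref{hyp}. By Proposition~\ref{conf},
\[
\|u^\e(t)-\Rc_\e\bar u(t)\|\le Ct^{3/8}\qquad(t_0\le t\le t_1),
\]
with $C$ and $t_1$ independent of $\e$. As $t_0\to0$ along the covering periods, \eqref{escape} shows that no subsequence of $u^\e$ converges to $u^*$ in $L^2L^2$. Therefore no subsequence of the values $m_\e$ along the covering periods tends to zero, and $\limsup_{\e\to0}m_\e>0$. \qed

\end{document}
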